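# ON THE NUMBER OF CONSTRAINT CHECKS IN MIRROR DESCENT ALGORITHMS FOR PROBLEMS WITH MANY FUNCTIONAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Large convex problems often have a long list of constraints, and a first-order method may spend most of its time finding out which of them are violated. The simplest approach is to step along the normal of any violated constraint. For linear inequalities this is the relaxation method [1], or the perceptron [2]. Polyak [3] alternated such steps with steps for the objective, and mirror descent [4] carried the scheme to non-Euclidean norms.

Stonyakin, Alkousa and Titov [5] study adaptive methods of this type. Their Algorithm 6 asks only whether $g_i(x)\le\varepsilon$, and uses a subgradient of $g_i$ only when the answer is negative. Its number of iterations is optimal in order, but each productive step requires all $m$ constraints to be checked. We ask **how many checks are really necessary**.

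We model a check as a call to a separation oracle for one convex set $K_i$. Suppose that the sets contain a common ball of radius $r$ whose centre is within distance $Rr$ of the starting point. The usual scheme then finds a common point with $m(R^2+1)$ checks. We know of no better earlier bound for this model in high dimension.

More is known for stronger oracles. Given values and subgradients of convex Lipschitz functions, randomized methods minimize their maximum in the Euclidean setting with $\widetilde O(m\varepsilon^{-2/3}+\varepsilon^{-2})$ calls. This is nearly optimal, by Carmon, Jambulapati, Jin and Sidford [6] and Asi et al. [7]. These methods weight the constraints by their values, which a check does not reveal. The sampling methods [8, 9] use explicitly given constraints. Yes/no queries to many half-spaces are studied in [10], with bounds polynomial in the dimension.

We determine the number of checks needed to find a point within $\eta r$ of every set, including the exact case $\eta=0$. Put $L=\lceil\log_2(1/\eta)\rceil$. In Euclidean space of dimension $n\ge(mR)^8$, for $R\ge12$, the orders are as follows.

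| | $0<\eta\le1/10$ | $\eta=0$ |
|---|---|---|
| Deterministic | $R^2+m\min\{R^2,\,R\sqrt L\}$ | $mR^2$ |
| Randomized | $R^2+m\min\{R^2,\,(RL)^{2/3},\,(R\ln n)^{2/3}\}$ | $R^2+m\min\{R^2,\,(R\ln n)^{2/3}\}$ |

The upper and lower bounds differ by at most $O(\ln m)$ in the first row and $O(\ln^{2/3}m)$ in the second. For $m\ge R^2$, the second row is sharp up to absolute constants. We point out three consequences.

First, for exact feasibility the usual scheme is optimal among deterministic methods, even in its leading constant.

Second, randomization gives a polynomial saving, and our randomized methods work with any prox-structure. Exact feasibility has an unavoidable factor $(\ln n)^{2/3}$, even in the Euclidean norm. The saving disappears when $\ln n$ reaches $R^2$.

Third, the residual can be driven to zero faster than geometrically. Its logarithm enters the complexity with power $1/2$ or $2/3$, and does not multiply the term $R^2$.

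Section 2 states the problem. Section 3 gives two algorithms for a rough solution. Section 4 restarts them to obtain the upper bounds and returns to constrained minimization. Section 5 proves the lower bounds.

## 2. Problem statement and basic notions

Let $(E,\|\cdot\|)$ be an $n$-dimensional normed space with closed balls $B(x,r)$, and let $X\subset E$ be closed and convex. Let $d$ be continuously differentiable and $1$-strongly convex on $X$. Put
$$V(z,x)=d(x)-d(z)-\langle\nabla d(z),x-z\rangle,\qquad \mathrm{Mirr}_z(a)=\arg\min_{x\in X}\{\langle a,x\rangle+V(z,x)\}.$$

Let $K_1,\dots,K_m\subset E$, $m\ge2$, be unknown closed convex sets. A *check* of $K_i$ at $x\in E$ returns "yes" if $x\in K_i$. Otherwise it returns $a\in E^*$ with
$$\|a\|_*=1,\qquad \langle a,y-x\rangle\le0\quad\text{for all }y\in K_i.$$
The answer is a fixed Borel function of $(i,x)$, and a method must work for every such function. Only checks are counted.

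We are given $x^0\in X$, $\Theta_0$ and $r>0$ such that some unknown $x_*\in X$ satisfies
$$B(x_*,r)\subset\bigcap_iK_i,\qquad V(x^0,x_*)\le\Theta_0^2.\tag{2.1}$$
Put $R=\sqrt2\,\Theta_0/r$ and assume $R\ge1$. For example, if convex $M_g$-Lipschitz functions on $E$ satisfy $g_i(x_*)\le0$, one can take $K_i=\{g_i\le\varepsilon\}$ and $r=\varepsilon/M_g$.

An *$\eta$-solution* is a point $x\in X$ with $\operatorname{dist}(x,K_i)\le\eta r$ for all $i$. The *Euclidean case* means $E=X=\mathbb R^n$, $d(x)=\|x\|_2^2/2$ and $x^0=0$.

By scaling we assume $r=1$. Our potential is
$$P(z)=2V(z,x_*)\ge\|z-x_*\|^2,\qquad P(x^0)\le R^2.$$
We use the standard properties of a mirror step (see [4] and [5, Lemma 1]).

**Lemma 1.** *If $z\in X$, $h>0$, $\|a\|_*=1$ and $z^+=\mathrm{Mirr}_z(ha)$, then $\|z^+-z\|\le h$ and*
$$h\langle a,z-x\rangle\le h^2/2+V(z,x)-V(z^+,x)\qquad(x\in X).$$

In particular,
$$\langle a,z-x_*\rangle\ge h\quad\Longrightarrow\quad P(z^+)\le P(z)-h^2.\tag{2.2}$$
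The *usual scheme* searches for a violated set and steps with $h=1$. By (2.2), it finds a $0$-solution with at most $m(R^2+1)$ checks.

We shall also work with auxiliary closed convex sets $C_1,\dots,C_m$ containing $B(x_*,1/2)$. To *repair* $z$ for $C_i$, check $C_i$ and step with $h=1/2$ until the answer is "yes". Denote the resulting point by $F_i(z)\in C_i$ and the number of steps by $c_i(z)$. A repair takes $c_i(z)+1$ checks, and
$$P(F_i(z))\le P(z)-c_i(z)/4,\qquad \|F_i(z)-z\|\le c_i(z)/2.\tag{2.3}$$

A repair that travels far can be converted into a larger decrease of $P$.

**Lemma 2.** *For $z,y\in X$, let $\mathrm{Mid}(z,y)$ minimize $\psi=V(z,\cdot)+V(y,\cdot)$ on $X$. Then*
$$P(\mathrm{Mid}(z,y))\le\tfrac12\big(P(z)+P(y)\big)-\tfrac14\|z-y\|^2.$$

*Proof.* Write $z'=\mathrm{Mid}(z,y)$. Since $\psi-2d$ is affine, optimality gives $\psi(x_*)\ge\psi(z')+2V(z',x_*)$. Moreover,
$$\psi(z')\ge\tfrac12\|z-z'\|^2+\tfrac12\|y-z'\|^2\ge\tfrac14\|z-y\|^2.\qquad\square$$

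## 3. A randomized and a deterministic algorithm for a rough solution

A *rough solution* for $C_1,\dots,C_m$ consists of $x\in X$ and points $y_i\in C_i$ with $\|y_i-x\|\le1/4$. Both algorithms below receive a working point $z$ and return a rough solution together with a new working point. We write
$$\Delta=P(z_{\rm initial})-P(z_{\rm final}).$$
Expressing the cost through $\Delta$ will let all restarts share the single budget $R^2$.

The first algorithm samples constraints with multiplicative weights, as in [8, 9]. Unusually large violations are charged to a second potential, which is the idea of width reduction from [11]. The lengths of repairs take the place of constraint values.

**Algorithm 1. Randomized mirror descent with rare sweeps.**

*Input:* $z\in X$ and parameters $\delta,\kappa\ge1$.

Set $\theta=e^{-\kappa}/8$, $T=\lceil8\delta\ln m/\kappa\rceil$ and $w_i=1$. Repeat the following until $T$ productive sweeps have occurred.

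1. Put $W=\sum_iw_i$ and $p_i=\frac12(w_i/W+1/m)$.
2. With probability $1-1/m$, draw $i$ from $p$ and set $z\leftarrow F_i(z)$.
3. Otherwise make a *sweep*: compute all $F_i(z)$ from the same $z$, giving up if more than $2m$ checks are needed. If the sweep is completed and $\sum_ip_ic_i(z)\le\theta$, put $\rho_i=\|F_i(z)-z\|$ and proceed as follows.
   - If some $\rho_i>\delta$, set $z\leftarrow\mathrm{Mid}(z,F_i(z))$ for one such $i$.
   - Otherwise the sweep is *productive*. Record $z$ and all $F_i(z)$, and set $w_i\leftarrow w_ie^{\kappa\rho_i/\delta}$.

*Output:* the mean $x$ of the recorded $z$, the means $y_i$ of the recorded $F_i(z)$, and the current $z$.

**Theorem 1.** *Algorithm 1 stops almost surely and returns a rough solution. It has $\Delta\ge0$, and its expected number of checks is*
$$O\big(mT+(e^\kappa+m/\delta^2)\,\mathbb E\Delta\big).\tag{3.1}$$

*Proof.* 1) In a productive sweep, (2.3) gives
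$$\sum_i(w_i/W)\rho_i\le\sum_ip_ic_i(z)\le\theta.$$
Since $e^u\le1+ue^\kappa$ for $0\le u\le\kappa$, the sweep multiplies $W$ by at most
$$1+\kappa e^\kappa\theta/\delta\le e^{\kappa/(8\delta)}.$$
Let $D_i$ be the sum of $\rho_i$ over productive sweeps. At the end, $e^{\kappa D_i/\delta}\le W\le me^{T\kappa/(8\delta)}$. Hence
$$\|y_i-x\|\le\frac{D_i}T\le\frac{\delta\ln m}{\kappa T}+\frac18\le\frac14.$$
Convexity gives $x\in X$ and $y_i\in C_i$.

2) By (2.3) and Lemma 2, $P(z)$ never increases. Call an iteration *good* if $\sum_ip_ic_i(z)\le\theta$ at its start, and *bad* otherwise.

A bad iteration decreases $P$ by at least $(1-1/m)\theta/4\ge\theta/8$ in conditional expectation. The expected number of bad iterations is therefore at most $8\,\mathbb E\Delta/\theta$.

In a good iteration, $\sum_ic_i(z)\le2m\theta\le m$. Thus a sweep, if started, is completed. It is either productive or decreases $P$ by at least $\delta^2/4$. Since a sweep is started with probability $1/m$, the expected number of good iterations is at most $m(T+4\,\mathbb E\Delta/\delta^2)$.

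Both estimates apply to any finite initial number of iterations. Passing to the limit proves them for the whole run and gives almost sure termination.

3) The negative checks in line 2 number at most $4\Delta$ in total. Apart from these, an iteration takes at most $1+2m/m=3$ checks in conditional expectation. This proves (3.1). $\square$

A deterministic method cannot locate violations by sampling. Our second algorithm visits the sets cyclically. The point moves during a cycle, so its averages over the visits to different sets may disagree. We correct this by an energy-preserving flow of Arrow–Hurwicz type [12], with one multiplier for each dyadic group of sets.

Consider the Euclidean case. By repeating sets, assume $m=2^k$. Divide time into *passes* of unit length, and each pass into $m$ equal half-open *slots*, the $i$-th belonging to $C_i$.

Let $\nu$ range over the dyadic subintervals of $[0,1)$ of length at least $2/m$. Let $\chi_\nu$ equal $1/|\nu|$ on the left half of $\nu$, $-1/|\nu|$ on its right half, and zero elsewhere. Extend it periodically and put
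$$s_\nu(t)=\int_0^t\chi_\nu\in[0,\tfrac12],\qquad \mu(t)=1-\frac1k\sum_\nu s_\nu(t)^2.$$
Each time lies in exactly $k$ of these intervals, so $3/4\le\mu\le1$. At integer times all $s_\nu$ vanish.

**Algorithm 2. Deterministic cyclic method.**

*Input:* $z\in\mathbb R^n$ and an integer $T\ge1$.

1. Set all $v_\nu=0\in\mathbb R^n$. For $0\le t\le T$, follow the linear system
$$\dot v_\nu=\chi_\nu z,\qquad \dot z=-\frac1{k\mu}\sum_\nu\chi_\nu(v_\nu-s_\nu z),\tag{3.2}$$
with two kinds of instantaneous changes.
   - In a slot of $C_i$, set $z\leftarrow F_i(z)$ at the start, and again whenever $z$ reaches distance $1/8$ from the result $y(t)$ of the latest repair.
   - At the end of each pass, move every $v_\nu$ towards zero by the distance $\min\{\|v_\nu\|,1/(16k)\}$.
2. Put $H=\frac1k\sum_\nu\|v_\nu\|^2$. If $H>T^2/(16k)^2$, return to line 1 with the current $z$.

*Output:* the time average $x$ of $z(t)$ over the last run, the averages $y_i$ of $y(t)$ over the slots of $C_i$ in that run, and the current $z$.

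Following (3.2) requires no checks.

**Theorem 2.** *Algorithm 2 returns a rough solution. It has $\Delta\ge0$ and makes at most*
$$mT+O\big((k+mk^2/T)\Delta\big)\tag{3.3}$$
*checks.*

*Proof.* 1) Consider one run of line 1, and define
$$\mathcal E=\mu\|z-x_*\|^2+\frac1k\sum_\nu\|v_\nu-s_\nu x_*\|^2.$$
Along (3.2), the derivative of the first term is
$$-\frac2k\sum_\nu\chi_\nu s_\nu\|z-x_*\|^2-\frac2k\sum_\nu\chi_\nu\langle v_\nu-s_\nu z,z-x_*\rangle.$$
The derivative of the second is $\frac2k\sum_\nu\chi_\nu\langle v_\nu-s_\nu x_*,z-x_*\rangle$. These cancel.

By (2.3), each negative check decreases $\mathcal E$ by at least $3/16$. Shrinking $v_\nu$ to $v_\nu'$ decreases it by at least $\|v_\nu'\|/(8k^2)$. Thus all variables and $\dot z$ are bounded, and a run contains finitely many repairs.

Let $c$ be the number of negative checks in the run. Let $S$ be the sum of $\|v_\nu\|$ over all $\nu$ and all starts of passes. Let $\Delta'$ be the decrease of $P$. Initially $\mathcal E=P(z)$, and finally $\mathcal E=P(z)+H$. Therefore
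$$\Delta'\ge H+\frac{3c}{16}+\frac S{8k^2}.\tag{3.4}$$

2) Let $\Lambda=\int_0^T\|\dot z\|\,dt$ be the length of the continuous part of the path. The jumps have total length at most $c/2$.

Within a pass, including at repairs, we have $d(v_\nu-s_\nu z)=-s_\nu\,dz$. On $\nu$, the norm of $v_\nu-s_\nu z$ is consequently at most the norm of $v_\nu$ at the start of the pass plus half the length travelled by $z$ during $\nu$. Since $\int_\nu|\chi_\nu|=1$, summation in (3.2) gives
$$\Lambda\le\frac4{3k}\Big(S+\frac k2\big(\Lambda+\frac c2\big)\Big).$$
Thus $\Lambda\le4S/k+c$. The run has at most $mT+8\Lambda$ repairs, each with one positive check. By (3.4), it takes $mT+O(k\Delta')$ checks.

Every rejected run has $\Delta'>T^2/(16k)^2$, and hence $mT\le256mk^2\Delta'/T$. There are therefore finitely many runs, and summing their costs gives (3.3).

3) Let $I_i$ be the union of the slots of $C_i$. Telescoping down the dyadic tree gives
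$$m\mathbf 1_{I_i}-1=\sum_\nu\pm\chi_\nu,$$
where the sum is over the $k$ intervals containing the $i$-th slot. The integral $\int_0^T\chi_\nu z\,dt$ differs from the final $v_\nu$ by at most $T/(16k)$. Also, $\|y(t)-z(t)\|\le1/8$. By Cauchy–Schwarz, the accepted run satisfies
$$\|y_i-x\|\le\frac18+\frac1{16}+\frac{k\sqrt H}T\le\frac14.$$
Finally, $y_i\in C_i$ by convexity. $\square$

## 4. Restarts of the methods and estimates for the number of checks

We now use a form of iterative refinement. Each set is shifted by twice its last residual, so that the next restart cancels that residual. The working point is never reset.

**Algorithm 3. Restarts with shifted constraints.**

Set $z=x^0$ and $b_i^0=0$. For $t=0,\dots,L-1$:

1. Run Algorithm 1 or 2 from the current $z$ on $C_i=K_i+b_i^t$. Denote its rough solution by $\bar x^t,y_i^t$.
2. Set $b_i^{t+1}=2(y_i^t-\bar x^t)$.

*Output:* $\hat x=\sum_t2^{-t}\bar x^t\big/\sum_t2^{-t}$.

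**Theorem 3.** *Let $0<\eta\le1/10$ and $L=\lceil\log_2(1/\eta)\rceil$.*

*(a) For any prox-structure, a randomized method finds an $\eta$-solution with an expected number of checks*
$$O\big(R^2+m\min\{R^2,(RL\ln m)^{2/3}\}\big).\tag{4.1}$$
*If $m\ge R^2$, the factor $\ln m$ can be omitted.*

*(b) In the Euclidean case, a deterministic method does so with*
$$O\big((R^2+m\min\{R^2,R\sqrt L\})\ln m\big)$$
*checks.*

*Proof.* 1) By induction, $\|b_i^t\|\le1/2$, so every shifted set contains $B(x_*,1/2)$. Checking it takes one check of $K_i$. The points $y_i^t-b_i^t$ belong to $K_i$, and
$$\sum_{t=0}^{L-1}2^{-t}(y_i^t-b_i^t-\bar x^t)=\sum_{t=0}^{L-1}\big(2^{-t-1}b_i^{t+1}-2^{-t}b_i^t\big)=2^{-L}b_i^L.$$
Their weighted mean is therefore within $2^{-L}\le\eta$ of $\hat x$. The quantities $\Delta$ of all restarts sum to at most $R^2$.

2) Put $\beta=\max\{1,\ln m/\kappa\}$. If $L\beta>R^2$, use the usual scheme. Otherwise take $\delta=(R^2/(L\beta))^{1/3}$. By Theorem 1, the expected cost is
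$$O\big(mL\delta\beta+e^\kappa R^2+mR^2/\delta^2\big)=O\big(e^\kappa R^2+m(RL\beta)^{2/3}\big).$$
The choice $\kappa=1$ gives (4.1). If $m\ge R^2$, take $\kappa=\max\{1,\frac13\ln m\}$. Then $\beta\le3$ and $e^\kappa R^2\le e\,m^{1/3}R^2\le e\,mR^{2/3}$.

3) For (b), use the usual scheme if $L>R^2$. Otherwise Theorem 2 gives the cost $mTL+O(kR^2+mk^2R^2/T)$. Take $T=\lceil kR/\sqrt L\rceil$. $\square$

To obtain exact feasibility, we contract each set towards an interior point. This device is familiar from the theory of weak oracles [13]. We need a separate interior point for each set, and all of them can be found with $m+4R^2$ checks.

Choose an Auerbach basis $e_1,\dots,e_n$ of $E$, meaning that its vectors and coordinate functionals all have norm one. Put
$$\gamma=\frac1{2R+2},\qquad \sigma=\frac1{4n^3(m+4R^2)}.$$

**Algorithm 4. Exact feasibility.**

1. Set $z=x^0$. For $i=1,\dots,m$ in turn, check $K_i$ at $z+\zeta$, where the coordinates of $\zeta$ are independent and uniform on $[-\frac1{2n},\frac1{2n}]$. After a negative answer $a$, set $z\leftarrow\mathrm{Mirr}_z(a/2)$ and try again. After a positive answer, set $o_i=z+\zeta$. Draw a fresh $\zeta$ for every check.
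2. Using Theorem 3(a), find $\hat x\in X$ within $\gamma\sigma/2$ of all the sets
$$K_i'=\{x:\ x+\gamma(x-o_i)\in K_i\}.$$
3. Check every $K_i$ at $\hat x$. Return $\hat x$ if all answers are positive, and start again otherwise.

**Theorem 4.** *For any prox-structure, Algorithm 4 returns a point of $X\cap\bigcap_iK_i$ after an expected number of checks*
$$O\big(R^2+m\min\{R^2,(R\ln(nmR)\ln m)^{2/3}\}\big).$$
*If $m\ge R^2$, the factor $\ln m$ can be omitted.*

*Proof.* 1) Since $\|\zeta\|\le1/2$, a negative answer in line 1 satisfies $\langle a,z-x_*\rangle\ge1/2$. By (2.2), this line takes at most $m+4R^2$ checks, and $\|o_i-x_*\|\le R+1/2$. For $x\in B(x_*,1/2)$ we obtain
$$\|x+\gamma(x-o_i)-x_*\|\le\tfrac12+\gamma(R+1)=1.$$
Thus $K_i'\supset B(x_*,1/2)$. One check of $K_i$ provides a check of $K_i'$, with the same normal. Theorem 3 applies with $2R$ in place of $R$ and $\eta=\gamma\sigma$, so $L=O(\ln(nmR))$.

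2) Condition on the history before a check in line 1, and put $o=z+\zeta$. If all points $o\pm n\sigma e_j$ lie in $K_i$, then $B(o,\sigma)\subset K_i$.

Fix every coordinate of $\zeta$ except the $j$-th. The resulting line meets $K_i$ in an interval. Hence the probability that $o\in K_i$ but one of $o\pm n\sigma e_j$ is outside $K_i$ is at most $2n^2\sigma$.

Summing over coordinates and checks gives $2n^3\sigma(m+4R^2)=1/2$. With probability at least $1/2$, therefore, $B(o_i,\sigma)\subset K_i$ for all $i$.

3) Every point of $K_i'$ has the form $(y+\gamma o_i)/(1+\gamma)$ with $y\in K_i$. On the event just described, convexity gives $K_i'+B(0,\gamma\sigma/2)\subset K_i$, so line 3 succeeds. The expected number of attempts is at most two. $\square$

We return to the problem of [5], with several constraints:
$$f(x)\to\min_{x\in X},\qquad g_i(x)\le0,\quad i=1,\dots,m.$$
Let $x_*$ be a solution with $V(x^0,x_*)\le\Theta_0^2$. Suppose that all functions are $M$-Lipschitz and quasi-convex on $E$. An evaluation of one function at $x$ returns its value and a unit normal separating $x$ from the points with smaller values.

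**Corollary.** *Let $R=4\sqrt2M\Theta_0/\varepsilon\ge2$. With probability at least $2/3$, a point $x\in X$ with $f(x)\le f(x_*)+\varepsilon$ and all $g_i(x)\le\varepsilon$ can be found in $\widetilde O(R^2+mR^{2/3})$ evaluations. In the Euclidean case, $\widetilde O(R^2+mR)$ evaluations suffice deterministically. The notation hides only logarithms of $m$ and $R$.*

*Proof.* Consider the levels $t_j=f(x^0)+j\varepsilon/4$, where $|j|\le\lceil R\rceil+1$. The lowest is at most $f(x_*)$, and the highest is at least $f(x_*)+\varepsilon/4$.

For a level $t$, apply Theorem 3 to $\{f\le t\}$ and the sets $\{g_i\le\varepsilon/4\}$, with $r=\varepsilon/(4M)$ and $\eta=1/10$. Stop at twice its bound on the cost. Accept the level if a point is returned with $f\le t+\varepsilon/4$ and all $g_i\le\varepsilon$.

For $t\ge f(x_*)+\varepsilon/4$, condition (2.1) holds. Such a level is always accepted by the deterministic method, and with probability at least $1/2$ by the randomized one. With $O(\ln R)$ repetitions per level, all such levels visited by bisection are accepted with probability at least $2/3$.

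Bisection then finds an accepted level that is either the lowest or has a rejected predecessor. This level is at most $f(x_*)+\varepsilon/2$. $\square$

**Remark 1.** For convex functions in the Euclidean case, the randomized estimate in the corollary is that of [7]. The corollary has no factor $\ln n$ because values allow us to tighten the threshold in the constraints. Checks alone do not allow this.

## 5. On the optimality of the estimates

In this section we consider the Euclidean case with $r=1$ and $R\ge12$. For orthonormal vectors $u_1,\dots,u_T$, write $x_j=\langle u_j,x\rangle$.

Assigning the next link of a chain to components not recently queried is the technique of Woodworth and Srebro [14]. Assigning it to a random component is the technique of [6]. Our chains allow the coordinates to decay geometrically. The decay creates the common ball, and its rate determines the dependence on $\eta$ and $n$.

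**Theorem 5.** *Let $n>mR^2$. In the worst case, a deterministic method needs*

*(a) more than $(m-1)T$ checks to find a $0$-solution, for every positive integer $T<R^2$;*

*(b) $\Omega(m\min\{R^2,R\sqrt L\})$ checks to find an $\eta$-solution, for $0<\eta\le1/10$.*

*Proof.* We first describe the instances in terms of sets $S_1,\dots,S_T\subset\{1,\dots,m\}$. We then choose these sets and the vectors $u_j$ against the method.

1) For (a), take nonempty $S_j$, put $x_0\equiv1$, and define
$$K_i=\{x:\ x_j\ge\alpha x_{j-1}\text{ whenever }i\in S_j\}.$$
Choose $\alpha\in(0,1)$ so small that $A=(1+\alpha)/(1-\alpha)$ satisfies $A^2T\le R^2$. The point $x_*=A\sum_ju_j$ has slack at least $1+\alpha$ in every inequality, so (2.1) holds. Every common point satisfies $x_T\ge\alpha^T>0$.

2) For (b), take $|S_j|\ge m/2$ and put
$$J=\min\{\lfloor\log_2(1/\eta)\rfloor-1,\lfloor R^2/144\rfloor\},\qquad l=\Big\lfloor\frac R{12\sqrt J}\Big\rfloor,\qquad T=Jl.$$
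Then $J,l\ge1$ and $T\ge R\sqrt J/24$. Put $A=12\sqrt l$ and $x_0\equiv A$. Define $K_i$ by
$$\sum_{\substack{bl<j\le(b+1)l\\ i\in S_j}}(x_{j-1}-x_j)_+-\frac{x_{bl}}4\le0,\qquad b=0,\dots,J-1.\tag{5.1}$$
The left sides are convex and have Lipschitz constant at most $2\sqrt l+1/4\le A/4$. At $x_*=A\sum_ju_j$ they equal $-A/4$. Since $\|x_*\|=12l\sqrt J\le R$, condition (2.1) holds.

At an $\eta$-solution, each left side is at most $A\eta/4$. Averaging over $i$ gives
$$\tfrac12(x_{bl}-x_{(b+1)l})\le\tfrac14x_{bl}+\tfrac14A\eta.$$
Hence $x_{(b+1)l}\ge(x_{bl}-A\eta)/2$, and $x_T\ge A(2^{-J}-\eta)>0$.

3) Put $q=m-1$ in (a) and $q=\lfloor m/2\rfloor$ in (b). Suppose the method makes at most $qT$ checks. We may assume that it makes exactly $qT$ distinct checks, and we divide them into $T$ stages of length $q$.

During stage $j$, the vectors $u_k$ and sets $S_k$ with $k<j$ are fixed. Answer according to a truncated system. In (a), retain only inequalities with index below $j$. In (b), retain only inequalities with $bl<j$, and only summands with index below $j$.

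At the end of the stage, let $S_j$ consist of the indices not checked during it. Choose $u_j$ orthogonal to the previous vectors and all points checked so far. Choose $u_T$ orthogonal also to the output. This is possible because $n>mR^2$.

Every truncated set contains the corresponding final set, so negative answers remain valid. If $K_i$ was checked at $x$ during stage $j$, then $i\notin S_j$ and $x_k=0$ for all $k\ge j$. All omitted summands therefore vanish, and all omitted inequalities hold with equality. Positive answers thus remain valid too.

The output has $x_T=0$, so it is not a solution. Both bounds follow from the values of $qT$. $\square$

**Theorem 6.** *Let $n\ge(mR)^8$ and $0\le\eta\le1/10$, with $L=\infty$ for $\eta=0$. Suppose a randomized method makes at most $N$ checks and finds an $\eta$-solution of every instance with probability at least $1/2$. Then*
$$N=\Omega\big(R^2+m\min\{R^2,(RL)^{2/3},(R\ln n)^{2/3}\}\big).$$

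*Proof.* Put $\tau=\max\{\eta,n^{-1/8}\}\le1/10$ and $\ell=\ln(1/(4\tau))$. Then $\ell$ has the order of $\min\{L,\ln n\}$.

1) We use two families of instances. In each, $u_1,\dots,u_T$ is a uniformly random orthonormal system, and there are $T$ inequalities with labels $i_1,\dots,i_T$. The set $K_i$ is the intersection of $B(0,2R)$ with the inequalities labelled $i$. Outside the ball, the oracle returns $x/\|x\|$. Inside it, the oracle returns the unit normal of the first violated inequality labelled $i$, if there is one.

*Family I.* Take $T=\lfloor R^2/4\rfloor$ and the inequalities $x_j\ge1$, all labelled $1$. Condition (2.1) holds with $x_*=2\sum_ju_j$. Every $\eta$-solution has $x_T\ge0.9>\tau/2$.

*Family II.* Put
$$s=\min\{1/2,(2\ell/R^2)^{1/3}\},\qquad T=\lfloor R^2s^2/4\rfloor\ge1.$$
Give independent uniform labels to the inequalities
$$x_1\ge1/s,\qquad x_j\ge(1-s)x_{j-1}-\tau\quad(2\le j\le T).$$
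The point $x_*=(2/s)\sum_ju_j$ has norm at most $R$ and slack at least $2$ in each inequality. The normals have length at most $\sqrt2$, so (2.1) holds.

An $\eta$-solution satisfies $x_1\ge1/s-3\tau$ and $x_j\ge(1-s)x_{j-1}-3\tau$. Since $2sT\le\ell$,
$$x_T\ge\frac{e^{-2sT}-3\tau}s\ge\frac\tau s>\frac\tau2.$$

In both families, an $\eta$-solution has norm at most $3R$.

2) We may assume $N\le mR^2$. Fix the method's random seed and run it for at most $N$ checks against the following simulated oracle. Keep a counter $j$, initially zero. When $K_i$ is checked, first increase $j$ by one if $j<T$ and $i=i_{j+1}$. Then answer using only the ball and inequalities $1,\dots,j$.

Let $G$ be the event that every checked or output point $x$ with $\|x\|\le3R$ satisfies $|x_k|\le\tau/2$ for all $k>j$. Here $j$ is the counter at the moment $x$ is chosen.

At any given step, the event that the counter equals $j$, and the point chosen on that event, depend only on the labels and $u_1,\dots,u_j$. Given these, each later $u_k$ is uniform on the unit sphere of a subspace of dimension at least $n/2$.

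For a uniform unit vector $u$ in dimension $D$, we have the standard bound
$$\Pr\big(|\langle u,x\rangle|>t\|x\|\big)\le2e^{-Dt^2/2}.$$
Consequently,
$$\Pr(G^c)\le2(N+1)T\exp\Big(-\frac{n\tau^2}{144R^2}\Big)\le4mR^4e^{-mR^4/144}<\frac1{10}.$$

3) On $G$, the simulated and true oracles give the same answers. This is immediate outside $B(0,2R)$, or when the counter is $T$. Otherwise let $j<T$ be the counter before a check.

In Family I, a check of $K_1$ discloses inequality $j+1$, which is violated. Later inequalities therefore cannot affect the answer. The other sets contain no inequalities.

In Family II, all inequalities with index at least $j+2$ hold. Inequality $j+1$ either has another label or is disclosed by this check.

Thus, on $G$, the true run coincides with the simulated one. By step 1, it can succeed only if the counter reaches $T$.

4) In Family I, the counter cannot reach $T$ when $N<T$. Hence $N\ge\lfloor R^2/4\rfloor$.

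In Family II, let stage $j$ consist of the checks made with counter $j-1$. Condition on the vectors and earlier labels. Until the method checks $K_{i_j}$, its choices in this stage do not depend on $i_j$. The probability of completing the stage within $m/10$ checks is therefore at most $1/10$.

By Markov's inequality, the probability that at least $T/2$ stages are completed this quickly is at most $1/5$. If $N\le mT/20$, reaching $T$ requires this event. The average success probability would then be below $1/5+1/10$, a contradiction. Therefore
$$N>mT/20=\Omega\big(m\min\{R^2,(R\ell)^{2/3}\}\big).$$
Combining the two families proves the theorem. $\square$

**Remark 2.** Stopping at twice the expected cost shows that Theorem 6 also bounds the expected cost of methods that are always correct. Its term $R^2$ applies to deterministic methods as well. Theorems 3–6 and the usual scheme therefore give the table in the introduction. We leave open whether the remaining powers of $\ln m$ are necessary, and what the sharp bounds are in small dimension.
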